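# Distributed Testing of Every Symmetric Property: Worst-Case Round Complexity up to Polylogarithmic Factors and Distance Slack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *distributed distribution testing*, each of the $k$ nodes of a network holds one sample from an unknown distribution $\mu$ on $\{1,\dots,n\}$. The network must decide whether $\mu$ has some property or is $\epsilon$-far from it in $L_1$ distance. Fischer, Meir and Oshman showed that, given enough nodes, uniformity can be tested in $O(D+n/(k\epsilon^4))$ CONGEST rounds, where $D$ is the diameter.

In this paper we treat all *symmetric* properties, with no continuity assumption and no bound on individual probabilities. We give one tester that is nearly optimal for each of them. If any algorithm $\epsilon$-tests a symmetric property in $T_0$ rounds on some bounded-degree tree with $k_0$ nodes, then our tester $(\epsilon+\delta)$-tests it in $O(D+Q(1+T_0k_0/k))$ rounds on every network with $k\ge Qk_0$ nodes, where $Q=\mathrm{poly}(\log(nk),1/\delta)$. With the same losses, we obtain a formula for the worst-case round complexity, a bound of $D+S^2/k$ rounds for every symmetric property of sample complexity $S$, and an analogous optimality result for streaming. The main ingredient is a lower bound for interactive protocols whose inputs are correlated under both hypotheses.

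## 1 INTRODUCTION

Consider a network of routers that sample their traffic in order to detect anomalies. Normal traffic is rarely one known distribution: the popular addresses change from day to day, and only the *shape* of the distribution stays the same. The routers therefore need to test a *symmetric* property, meaning a set $\mathcal P$ of distributions on $[n]$ that is closed under relabeling of the domain. Uniformity is the simplest example. Others are having small support, having high entropy, and being a relabeling of a given power law.

Fischer, Meir and Oshman [12] asked when a network can test a distribution efficiently although no single node has enough samples. For uniformity, with one sample per node and $k=\Omega(\sqrt n/\epsilon^2)$ nodes, they gave a CONGEST algorithm that runs in $O(D+n/(k\epsilon^4))$ rounds. It gathers the samples into packages and looks for collisions inside each package.

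We answer their question for every symmetric property, up to polylogarithmic factors and a small change in the distance parameter. Our tester sends to the root all samples that fall in a random subset of the *domain*, and also estimates the probabilities of a few sampled elements. Packages of size $T$ examine about $kT^{j-1}$ of the $j$-tuples of samples for a collision. In the same number of rounds, a random subset of the domain does as well as examining $Tk^{j-1}$ of them. The two counts agree for $j=2$, which is the case relevant to uniformity, but general properties need larger $j$.

*One tester for all properties.* A network has *cutwidth* at most $w$ if its nodes can be ordered so that at most $w$ edges leave any prefix. Bounded-degree trees on $k$ nodes have cutwidth $O(\log k)$. In Theorems 1.1, 1.2 and 1.5, $\mathcal P$ is any nonempty symmetric property, $\epsilon>0$, $\delta\in(0,1]$, and $Q=(\log(nk)/\delta)^C$ for an absolute constant $C$. Every node holds one sample.

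**Theorem 1.1.** *Suppose that some CONGEST algorithm $\epsilon$-tests $\mathcal P$ in $T_0$ rounds on some network with $k_0$ nodes and cutwidth $w$. If $k\ge Qk_0$, then the tester of Section 3 $(\epsilon+\delta)$-tests $\mathcal P$ on every $k$-node network of diameter $D$ in*
$$O\big(D+Q\,(1+wT_0k_0/k)\big)$$
*rounds.*

The competing algorithm may know the topology, use shared randomness, and be designed for $\mathcal P$. The theorem applies to the balanced binary tree, whose diameter is logarithmic. Thus, up to the stated losses and the additive $D$, the binary tree is a worst network for every symmetric property, and our tester is optimal on it. Some restriction on the topology is necessary: on a star, the center collects all the samples in one round.

The bound of [12] can be written as $O(D+S^2/k)$, where $S=\Theta(\sqrt n/\epsilon^2)$ is the centralized sample complexity of uniformity. In this form it extends to all symmetric properties.

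**Theorem 1.2.** *If a centralized algorithm $\epsilon$-tests $\mathcal P$ with $S$ samples, then $\mathcal P$ can be $(\epsilon+\delta)$-tested in $O(D+Q(1+S^2/k))$ rounds on every network with $k\ge QS$ nodes.*

*A formula for the round complexity.* Fix $\delta\in(0,1]$ and an integer $M\ge2$, and put
$$L=\lceil10\ln(nM)\rceil,\qquad \sigma=\delta/1000,\qquad \theta=\sigma/M.$$
The expected number of labels that appear exactly $j$ times among $\mathrm{Poi}(M)$ samples from $\mu$ is
$$a_j(\mu)=\sum_{i=1}^n e^{-M\mu_i}\frac{(M\mu_i)^j}{j!}.$$
For distributions $p,q$ sorted in decreasing order, define
$$d_M(p,q)^2=\sum_{j=0}^L\Big(\sqrt{a_j(p)}-\sqrt{a_j(q)}\Big)^2,\qquad 
\mathrm{heavy}_M(p,q)=\sum_i\big|\max(p_i,\theta)-\max(q_i,\theta)\big|.$$
Our complexity measure is
$$W_M(\mathcal P,\epsilon)=\sup\Big\{\frac{M}{1+d_M(p,q)^2}\ :\ p\in\mathcal P,\ \ \mathrm{dist}(q,\mathcal P)\ge\epsilon,\ \ \mathrm{heavy}_M(p,q)\le\sigma\Big\},$$
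where the supremum of the empty set is $0$.

We prove the lower bound for *line protocols*. In such a protocol the players sit on a path and interact freely, and each link carries at most $B$ bits in total. We call $B$ the *load*.

**Theorem 1.3.** *There is an absolute constant $C_1$ such that the following holds for every nonempty symmetric $\mathcal P$, every $\epsilon>0$ and every $Q_1\ge(L/\delta)^{C_1}$.*

1. *If $500L\cdot W_M(\mathcal P,\epsilon)<T\le M$, then $\mathcal P$ can be $\epsilon$-tested in $O(D+T+Q_1)$ rounds on every network with at least $Q_1M$ nodes.*
2. *If a line protocol with $k_0\le M/Q_1$ players and load $B$ $\epsilon$-tests $\mathcal P$, then $W_M(\mathcal P,\epsilon+\delta)\le Q_1(1+Bk_0/M)$.*

*An example.* Let $\mathcal P_t$ be the set of distributions whose nonzero probabilities take at most $t$ distinct values. This extends generalized uniformity [5], which is the case $t=1$. Evaluating $W_M$ gives the following.

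**Theorem 1.4.** *Fix $t\ge2$ and a sufficiently small constant $\epsilon>0$. There is a constant $C'$ such that, for $n^{1-1/(4t-3)}\log^{C'}n\le k\le n/\log^{C'}n$, the property $\mathcal P_t$ can be $\epsilon$-tested in $O(D)+\tilde O((n/k)^{4t-4})$ rounds on every $k$-node network, and requires $\tilde\Omega((n/k)^{4t-4})$ rounds on every $k$-node bounded-degree tree.*

The hard instances mix probabilities of order $1/n$ with probabilities of order roughly $1/k$. For $t\ge3$ they are polynomially harder than instances whose nonzero probabilities are all of order $1/n$. A general theory must therefore handle several scales at once.

*Streaming.* The same tester runs in one pass over a stream, and it competes with all multi-pass algorithms.

**Theorem 1.5.** *Suppose that $\mathcal P$ can be $\epsilon$-tested with $s$ passes over $k_0$ samples and $B_0$ bits of memory. If $k\ge Qk_0$, then $\mathcal P$ can be $(\epsilon+\delta)$-tested with one pass over $k$ samples and $Q(1+sB_0k_0/k)$ bits of memory.*

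Our general bounds lose a polynomial in $1/\delta$, so they do not determine the exact dependence on a polynomially small $\epsilon$. Local computation is free in all our models, and the tester's final decision searches over $\mathcal P$.

### 1.1 Related Work

Uniformity testing in CONGEST was introduced in [12], and Meir [19] improved the upper bound on certain topologies. Testers that send a single message to a referee were studied in [2, 20]. Su and Vu [22] compute frequency statistics quickly on well-connected networks.

For general symmetric properties, Valiant [24] gave a canonical centralized tester under a weak continuity assumption, losing a factor $2^{O(\sqrt{\log n})}$. Chien, Ligett and McGregor [8] implemented it in small space. In that framework they obtain streaming testers with $B_0$ bits and $S^2\,2^{O(\sqrt{\log n})}/B_0$ samples. This is the closest precedent for Theorem 1.2, but it does not give the optimal trade-off for each property. Chakraborty et al. [7] showed that $\tilde O(S^2)$ samples suffice to test any symmetric property tolerantly.

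The streaming lower bounds that we know of concern particular problems. These include collision probability [9], the needle problem [6, 17], uniformity in one pass [10] and in many passes [15], and entropy in one pass [18]. To our knowledge, neither the round complexity nor the sample–memory trade-off had been characterized for all symmetric properties.

We use several earlier ideas. Sampling the domain appears in [10], and counting the recurrences of a sampled element appears in [1, 3]. Searching for a distribution that explains the observed counts follows [23]. The use of Poisson approximation, and the idea of joining the heavy part of one distribution to the light part of another, follow [24]; see also [7].

Our lower bound combines the multi-scale hybrid argument of [11, 15], the Hellinger cut-and-paste method of [4, 14], and the interactive data-processing inequality of [13, 16]. Isolating a product component of a mixture is also used in the one-pass bound of [18]. The new step is to express a change in any one collision moment as a bias in the parities of small hidden gadgets. We then show that a protocol learns little more about a gadget than about a label that appears only once.

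## 2 PRELIMINARIES

*Testing.* We assume $n\ge2$ and write $\mathrm{dist}(\mu,\mathcal P)=\inf_{p\in\mathcal P}\|\mu-p\|_1$. An algorithm *$\epsilon$-tests* $\mathcal P$ if it accepts each $\mu\in\mathcal P$, and rejects each $\mu$ with $\mathrm{dist}(\mu,\mathcal P)\ge\epsilon$, with probability at least $2/3$. Tolerant testing is a special case, since a neighborhood of a symmetric property is symmetric.

Networks are connected, nodes have unique identifiers, and messages have $O(\log(nk))$ bits. A network accepts iff all its nodes accept. The memory of a streaming algorithm is the state it keeps between samples.

For a nonnegative vector $x$, let $N_x(u)=|\{i:x_i>u\}|$. If $x$ and $y$ are sorted and padded with zeros, then for every $u_0\ge0$,
$$\sum_i|\max(x_i,u_0)-\max(y_i,u_0)|=\int_{u_0}^\infty|N_x(u)-N_y(u)|\,du. \tag{1}$$
For $u_0=0$ this is the smallest $L_1$ distance between relabelings of $x$ and $y$, which we call their *sorted distance*.

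*Line protocols.* Players $1,\dots,k$ exchange messages with their neighbors on a path, following a fixed schedule of senders and message lengths. They may use public and private coins. The last bit sent on every link is the decision. In a line protocol for testing, each player holds one sample.

**Lemma 2.1.** *Each of the following yields a line protocol with $k_0$ players and the same acceptance probability:*

1. *a $T_0$-round algorithm on a $k_0$-node network of cutwidth $w$, with load $O(1+wT_0\log(nk_0))$;*
2. *any tester that uses $k_0$ samples, with load $k_0\lceil\log_2n\rceil+1$;*
3. *an $s$-pass algorithm with $k_0$ samples and $B_0$ bits of memory, with load $O(1+sB_0)$.*

*Proof.* For (1), order the nodes, pad all messages to a fixed length, and route them along the path. Two more bits per link compute and announce the AND of the outputs. For (2), send all samples to one end. For (3), pass the memory along the path and back once per pass. □

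We use the standard *rectangle property*. Fix the public coins, and partition the players into parts whose inputs are independent. The probability of a transcript on the links between parts is then a product with one factor per part. Each factor depends only on that part's input distribution and on the messages crossing its boundary. Indeed, the transcript occurs iff every part, when fed the prescribed incoming messages, produces the prescribed outgoing ones.

*Information theory.* Information is measured in nats. Let $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Then $H$ is a metric and $H^2$ is jointly convex.

**Lemma 2.2.** *Let $Z$ be a random bit, and let $\Pi$ have law $P_z$ given $Z=z$. Then $I(\Pi;Z)\le2H^2(P_0,P_1)$. If $Z$ is fair, then also $I(\Pi;Z)\ge H^2(P_0,P_1)/4$.*

*Proof.* Let $\alpha_z=\Pr[Z=z]$ and $P=\alpha_0P_0+\alpha_1P_1$. Bounding KL divergence by $\chi^2$ divergence, and using $P\ge\alpha_0\alpha_1(P_0+P_1)$, gives
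$$I(\Pi;Z)\le\alpha_0\alpha_1\sum\frac{(P_0-P_1)^2}{P}\le\sum\frac{(P_0-P_1)^2}{P_0+P_1}\le2H^2(P_0,P_1).$$
For a fair bit, $\mathrm D_{KL}\ge H^2$ gives $I(\Pi;Z)\ge\frac12\big(H^2(P_0,P)+H^2(P_1,P)\big)$. Now apply the triangle inequality. □

We also need two published results.

**Theorem 2.3 ([13], Theorems 4 and 5).** *Alice and Bob hold $X,Y\in\{\pm1\}^m$. The pairs $(X_i,Y_i)$ are independent, with uniform marginals and $\mathrm E[X_iY_i]=\eta$. Let $\Pi$ be the transcript of a private-coin interactive protocol, and let $P^\eta$ be its law. Then*
$$\mathrm D_{KL}(P^\eta\,\|\,P^0)\le\eta^2\,I(\Pi;X,Y),$$
*where the information is computed under correlation $\eta$.*

**Theorem 2.4 ([21]; see also [24]).** *Let $\xi_1,\dots,\xi_m$ be independent nonnegative integer variables. Put $\pi_{ij}=\Pr[\xi_i=j]$ and $F_j=|\{i:\xi_i=j\}|$. The total variation distance between $(F_j)_{j\ge1}$ and independent Poisson variables with the same means is*
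$$O\Big(\sum_{j\ge1}\frac{\sum_i\pi_{ij}^2}{\sum_i\pi_{ij}}\Big)\le O\Big(\sum_{j\ge1}\max_i\pi_{ij}\Big).$$

Terms of the form $0/0$ are omitted. The cited statement has finitely many values of $j$, and the countable case follows by taking a limit. When the $\xi_i$ are the multiplicities of the labels in a sample, $(F_j)$ is called its *fingerprint*.

## 3 A TESTER FOR ALL SYMMETRIC PROPERTIES

The tester has parameters $\delta$, $M$ and $T\le M$. Let $\rho\le1$ be the power of two in $[T/M,2T/M)$, and set
$$r=\big\lceil(400\ln(1/\theta)/\sigma)^2\big\rceil,\qquad m=\big\lceil(800/\sigma)^2/\theta\big\rceil .$$
We may assume $T\ge1$. All batches of samples below are disjoint.

1. Select each label with probability $\rho$, using a pairwise independent hash function. Draw $\mathrm{Poi}(M)$ samples. For $0\le j\le L$, let $\hat a_j$ be $1/\rho$ times the number of selected labels that appear exactly $j$ times.
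2. Draw $r$ samples, called *probes*. Let $\hat x_l$ be the relative frequency of the $l$-th probe among $m$ further samples. Set
$$\hat N(u)=\frac1r\sum_{l:\ \hat x_l>u}\frac1{\hat x_l}.$$
3. Accept iff some $p\in\mathcal P$ satisfies
$$\sum_{j=0}^L\Big(\sqrt{\hat a_j}-\sqrt{a_j(p)}\Big)^2\le\frac{100(L+1)M}{T}
\quad\text{and}\quad
\int_\theta^1|\hat N-N_p|\le\frac\sigma2. \tag{2}$$

Once the parameters are fixed, only the last step depends on $\mathcal P$.

**Lemma 3.1.** *For every $\mu$, both inequalities in (2) hold for $p=\mu$ with probability at least $0.98$.*

*Proof.* The multiplicities in step 1 are independent Poisson variables. So $\rho\hat a_j$ is a sum of pairwise independent indicators, and $\hat a_j$ has mean $a_j=a_j(\mu)$ and variance at most $a_j/\rho$. Since $(\sqrt{\hat a_j}-\sqrt{a_j})^2\le(\hat a_j-a_j)^2/a_j$, the sum in (2) has expectation at most $(L+1)M/T$.

For the integral, first replace each $\hat x_l$ by the true probability $x_l$ of the probe. The variable $\mathbf 1[x_l>u]/x_l$ has mean $N_\mu(u)$ and is at most $1/u$. The expected error is therefore at most $\int_\theta^1du/(u\sqrt r)\le\sigma/400$.

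Now restore $\hat x_l$. If $x_l,\hat x_l\le\theta$, the probe's term does not change on $[\theta,1]$. Otherwise the integral of its absolute change is at most
$$\frac{2|\hat x_l-x_l|}{\max(x_l,\hat x_l)}\le\frac{2|\hat x_l-x_l|}{\max(x_l,\theta)}.$$
Given the probe, $\mathrm E|\hat x_l-x_l|\le\sqrt{x_l/m}$. So the expected change is at most $2/\sqrt{m\theta}\le\sigma/400$. Markov's inequality, applied to the sum and to the integral, completes the proof. □

**Lemma 3.2.** *If $T>500L\cdot W_M(\mathcal P,\epsilon)$, then the algorithm $\epsilon$-tests $\mathcal P$ with error at most $0.02$.*

*Proof.* Suppose that (2) holds for $\mu$. If $\mu\in\mathcal P$, the tester accepts. If $\mu$ is $\epsilon$-far and the tester accepts because of some $p\in\mathcal P$, then (1) and the triangle inequality give
$$\mathrm{heavy}_M(p,\mu)\le\sigma,\qquad 1+d_M(p,\mu)^2\le1+400(L+1)M/T\le500LM/T.$$
Here we used $L\ge14$. Hence $W_M(\mathcal P,\epsilon)\ge T/(500L)$, a contradiction. □

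## 4 IMPLEMENTATION IN CONGEST

*Proof of Theorem 1.3(1).* Let the tester abort if the batch in step 1 has more than $100M$ samples, or if more than $200T$ of its samples have selected labels. By Markov's inequality this adds at most $0.02$ to the error. For large $C_1$, the tester now uses at most $100M+r+m\le Q_1M$ samples, and $r\le Q_1$.

In $O(D)$ rounds, the nodes elect a root, build a BFS tree and number themselves. The root broadcasts the size of the first batch and the $O(\log(nM))$-bit hash seed. Each node then knows which batch its sample belongs to.

The nodes count the selected samples of the first batch. Unless the tester aborts, they pipeline these samples to the root in $O(D+T)$ rounds. The root knows the set of selected labels, so it can compute every $\hat a_j$, including $\hat a_0$.

Finally, the probes are sent to the root and broadcast, and their $r$ frequencies are summed up the tree. With pipelining this takes $O(D+r)$ rounds. The root performs step 3, and all other nodes accept. □

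On a stream, the tester stores the seed, the selected samples, the probes and their counters. With $k$ samples this takes $O((T+r)\log(nk))$ bits.

We prove Theorem 1.3(2) in the next section. First we show how it implies the general results.

*Proof of Theorems 1.1, 1.2 and 1.5.* By Lemma 2.1, in each case we have a line protocol with $k_0$ players and some load $B$. For Theorem 1.2, $k_0=S$. Let $Q_1=(\lceil10\ln(nk)\rceil/\delta)^{C_1}$ and $M=\lfloor k/Q_1\rfloor$. By part (2) of the lemma we may assume $B\le k_0L$.

If $C$ is large, then $k\ge Qk_0$ implies $M\ge1002\,LQ_1k_0$. Set
$$T=\lfloor500LQ_1(1+Bk_0/M)\rfloor+1.$$
Then $T\le501LQ_1(1+Lk_0^2/M)\le M$. Theorem 1.3(2) gives $T>500L\cdot W_M(\mathcal P,\epsilon+\delta)$, so the tester is correct at distance $\epsilon+\delta$. Finally, $T+Q_1\le(\log(nk)/\delta)^{O(1)}(1+Bk_0/k)$. Substituting the three loads from Lemma 2.1 gives the three theorems. □

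## 5 LOWER BOUND FOR LINE PROTOCOLS

We first show that a line protocol cannot distinguish two random inputs whose expected collision counts are close. We then build such inputs from any pair $p,q$ that makes $W_M$ large.

### 5.1 Inputs with Close Collision Moments

Let there be $k=2^h\ge2$ players, and let $0<\lambda\le1/100$. Call $c=(c_0,\dots,c_L)$ *admissible* if $c_0=n'$ is a positive integer and $0\le c_{j+1}\le\lambda c_j/(j+1)$ for all $j<L$. This implies
$$\binom jac_j\le\frac{\lambda^{j-a}}{(j-a)!}\,c_a\qquad(a\le j). \tag{3}$$
Define
$$b_a=\sum_{j=a}^L(-1)^{j-a}\binom jac_j. \tag{4}$$
Then $\sum_ab_a=n'$, and (3) gives $|b_a-c_a|\le0.02\,c_a$.

The input distribution $\mathcal D(c)$ is as follows. Each of $n'$ labels independently receives $a$ copies with probability $b_a/n'$. Each copy goes to an independent uniformly random player, and a player's input is the multiset it receives. Thus $c_j$ is the expected number of $j$-wise collisions.

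**Lemma 5.1.** *Let $c,c'$ be admissible, with $c_0=c_0'$ and $c_1=c_1'>0$. For any line protocol of load $B$, the acceptance probabilities on $\mathcal D(c)$ and $\mathcal D(c')$ differ by at most*
$$32(h+1)\sqrt{\frac1k+\frac{hB}{c_1}}\ \sum_{j=2}^Lj^{3/2}2^{j/2}\Big|\sqrt{c_j}-\sqrt{c_j'}\Big|.$$

*Proof.* Fix the public coins. We can move from either sequence to their coordinatewise maximum by raising coordinates $2,3,\dots,L$ in this order, and all intermediate sequences are admissible. So it suffices to compare admissible sequences $c^-,c^+$ that differ in a single coordinate $j\ge2$, by $\Delta=c_j^+-c_j^->0$.

From now on $c$ denotes their average, which is admissible, and $b$ is given by (4). The weights that correspond to $c^\pm$ are
$$b_a^\pm=b_a\pm\frac\Delta2(-1)^{j-a}\binom ja .$$
Put $g=2^jb_j$ and $\eta=\Delta/(2b_j)$. Since $b_j^-\ge0$, we have $\eta\le1$. Since $b_j\ge0.98c_j$, we also have
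$$\eta^2g\le2^{j+1}\Big(\sqrt{c_j^+}-\sqrt{c_j^-}\Big)^2. \tag{5}$$

*Gadgets and decoys.* Give each label one of three types, independently.

- With probability $g/n'$ it is a *gadget*. It picks independent uniform players $v_1,\dots,v_j$. It also picks $z\in\{0,1\}^j$ with probability $2^{-j}(1+\eta'(-1)^{j-|z|})$, where $\eta'$ is its *bias*. It gives a copy to $v_l$ for each $l$ with $z_l=1$.
- With probability $c_1/(2n')$ it is a *decoy*. It picks a uniform player, and a fair bit decides whether that player gets one copy or none.
- Otherwise it is *plain*. It receives $a$ uniformly placed copies with probability proportional to $b_a-\binom jab_j-\frac{c_1}4\mathbf 1[a\le1]$.

The last weights are nonnegative. This is clear for $a\ge j$. For $a<j$, (3) gives $\binom jab_j\le1.02\lambda c_a$, while $b_a\ge0.98c_a$ and $c_1\le c_0$. If all gadgets have bias $0$, $\eta$ or $-\eta$, then the input has law $\mathcal D(c)$, $\mathcal D(c^+)$ or $\mathcal D(c^-)$, respectively.

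Let $S_i$ record the type of label $i$ and the players it picked. Let $S_i^+$ also record $z$ when $i$ is a gadget. Given all the $S_i^+$, only the decoy bits remain random, so the players' inputs are independent.

*Hybrids.* The *level* of a gadget is the least $\ell\in\{0,\dots,h\}$ such that one dyadic interval of $2^\ell$ players contains $v_1,\dots,v_j$. Fix $\eta'\in\{\eta,-\eta\}$. In the hybrid $\mathcal H_\ell$, gadgets of level at most $\ell$ have bias $\eta'$, and the others have bias $0$. We will show that the KL divergence between the decisions under $\mathcal H_\ell$ and $\mathcal H_{\ell-1}$ is at most
$$\eta^2g\Big(\frac{j^2}k+\frac{256j^3hB}{c_1}\Big). \tag{6}$$
There are $2(h+1)$ steps between $\mathcal D(c^-)$ and $\mathcal D(c^+)$. So (5), (6) and Pinsker's inequality prove the lemma.

For $\ell=0$, the expected number of gadgets of level $0$ is $gk^{1-j}\le g/k$. Each contributes at most $\eta^2$ to the divergence between the inputs, so (6) holds.

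Now let $\ell\ge1$. Alice simulates the left half of every dyadic interval of length $2^\ell$, and Bob simulates the right halves. Let $\Pi$ be the transcript on the links between their players. It contains the decision. Let $\Xi$ consist of all the $S_i$, together with the bits of all gadgets whose level is not $\ell$. The law of $\Xi$ is the same in both hybrids.

A gadget $i$ of level $\ell$ has positions on both sides. Let $X_i$ and $Y_i$ be the products of $2z_l-1$ over Alice's positions and over Bob's positions. These are uniform signs, with correlation $\eta'$ in $\mathcal H_\ell$ and $0$ in $\mathcal H_{\ell-1}$. Given $\Xi$ and its own signs, each party can generate its input privately, in the same way under both hybrids: it chooses its gadget bits uniformly subject to their products, and flips its own decoy bits.

By Theorem 2.3, the divergence is at most $\eta^2I(\Pi;X,Y\mid\Xi)$. Here and below, probabilities refer to $\mathcal H_\ell$. The gadgets are independent given $\Xi$, so the chain rule gives
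$$I(\Pi;X,Y\mid\Xi)\le\sum_iI(\Pi;X_i,Y_i\mid S_i,S^+_{-i}). \tag{7}$$
In this sum we take $X_i,Y_i$ to be constant when $i$ is not a gadget of level $\ell$.

*A single copy is hard to notice.* Let $J$ be a dyadic interval, and let $\Pi_{\partial J}$ be the transcript on its at most two boundary links. Fix a label $i$, a player $v\in J$, and a value $\omega$ of $S^+_{-i}$. Compare the law of $\Pi_{\partial J}$ when label $i$ is absent with its law when label $i$ has one copy, held by $v$. Let $\psi_i(v,J;\omega)$ be the value of $H^2$ between these laws, and let $\psi_i(v,J)$ be its expectation over $\omega$.

The decoy bits are independent given all the $S_i^+$, and label $i$ is a decoy at $v$ with probability $c_1/(2n'k)$. Hence, by Lemma 2.2,
$$2B\ge I(\Pi_{\partial J};\text{decoy bits}\mid S^+)\ge\frac{c_1}{8n'k}\sum_i\sum_{v\in J}\psi_i(v,J).$$
Write $J_u(v)$ for the dyadic interval of length $2^u$ that contains $v$. Summing over all intervals of this length shows that, for uniform $i$ and $v$,
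$$\mathrm E_{i,v}\,\psi_i(v,J_u(v))\le\frac{16Bk}{c_12^u}. \tag{8}$$

*From single copies to gadgets.* Fix $\omega$ and a gadget $i$ of level $\ell$ with distinct positions $v_1,\dots,v_j$. Let $J^l$ be the largest dyadic interval that contains $v_l$ and no other position. These intervals are disjoint and have length at most $2^{\ell-1}$.

Let $\Gamma$ be the transcript on all links that are not internal to any $J^l$. It determines $\Pi$. For $A\subseteq[j]$, let $P_A$ be the law of $\Gamma$ when the copies of label $i$ are at $\{v_l:l\in A\}$. By the rectangle property,
$$P_A(\Gamma)=f_0(\Gamma)\prod_{l=1}^jf_l\big(\Pi_{\partial J^l};\mathbf 1[l\in A]\big).$$

This has two consequences. First, $\Pi_{\partial J^l}$ is a sufficient statistic for $P_{\{l\}}$ against $P_\emptyset$, so $H^2(P_{\{l\}},P_\emptyset)=\psi_i(v_l,J^l;\omega)$. Second, for disjoint $A,A'$ we have $P_{A\cup A'}P_\emptyset=P_AP_{A'}$ pointwise, and therefore
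$$H(P_{A\cup A'},P_\emptyset)=H(P_A,P_{A'})\le H(P_A,P_\emptyset)+H(P_{A'},P_\emptyset).$$
By induction and Cauchy–Schwarz, every $A$ satisfies
$$H^2(P_A,P_\emptyset)\le\Psi:=j\sum_l\psi_i(v_l,J^l;\omega).$$

By convexity and the triangle inequality, $H^2\le4\Psi$ between any two mixtures of the $P_A$. Apply Lemma 2.2 first to $X_i$, and then to $Y_i$ given $X_i$. This shows that $\Gamma$, and hence $\Pi$, carries at most $16\Psi$ nats about $(X_i,Y_i)$.

*Averaging.* The positions of a gadget fail to be distinct with probability at most $j^2/(2k)$. In that case we bound the information by $2$.

Given $v_l$, the interval $J^l$ can have length $2^u$ only if another position lies in the sibling of $J_u(v_l)$. This has probability at most $j2^u/k$. The positions are independent of $\omega$, so we can drop the restriction on the level and apply (8). The right side of (7) is then at most
$$g\Big(\frac{j^2}k+16j^2\sum_{u=0}^{h-1}\frac{j2^u}k\cdot\frac{16Bk}{c_12^u}\Big)=g\Big(\frac{j^2}k+\frac{256j^3hB}{c_1}\Big).$$
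This proves (6). □

### 5.2 From Close Fingerprints to Close Moments

*Proof of Theorem 1.3(2).* Write $x\lesssim y$ if $x\le(L/\delta)^{O(1)}y$, with an exponent that does not depend on $C_1$. We choose $C_1$ last, and large.

Suppose that the conclusion fails. Then there are sorted $p\in\mathcal P$ and $q$, with $\mathrm{dist}(q,\mathcal P)\ge\epsilon+\delta$ and $\mathrm{heavy}_M(p,q)\le\sigma$, such that $R=1+d_M(p,q)^2$ satisfies
$$\beta:=\sqrt{R/M}\le Q_1^{-1/2},\qquad RBk_0\le M^2/Q_1. \tag{9}$$
We construct a random vector close to $q$ that the protocol cannot distinguish from a random relabeling of $p$.

*Step 1: both distributions have mass on small entries.* Since $p$ and $q$ have the same total mass, the sums $\sum_i\min(p_i,\theta)$ and $\sum_i\min(q_i,\theta)$ differ by at most $\sigma$. Therefore
$$\delta\le\|p-q\|_1\le2\sigma+2\sum_i\min(q_i,\theta).$$
Entries larger than $1/M$ contribute at most $M\theta=\sigma$ to the last sum. So $q$ has mass at least $\delta/3$ on entries that are at most $1/M$. The same holds for $p$.

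Call an entry *light* if it is at most $\tau=4L/M$, and *heavy* otherwise. Let $n'$ be the number of light entries of $p$, including zeros, and let $m_p\ge\delta/3$ be their mass. Define
$$\chi(x)=e^{-Mx}\mathbf 1[x\le\tau],\qquad \bar a_j(\mu)=\sum_i\chi(\mu_i)\frac{(M\mu_i)^j}{j!}.$$
Since $\Pr[\mathrm{Poi}(4L)\le L]\le e^{-L}\le1/n$, we have $\sum_{j\le L}|a_j(\mu)-\bar a_j(\mu)|\le1$ for every $\mu$. Hence
$$\Big|\sqrt{\bar a_j(p)}-\sqrt{\bar a_j(q)}\Big|\le d_M(p,q)+2\le3\sqrt R\qquad(0\le j\le L). \tag{10}$$
At least $\delta M/3$ entries of $q$ are at most $1/M$, so $A:=\bar a_0(q)\ge\delta M/9$.

*Step 2: joining $p$ to $q$.* Put $f=30\sqrt{R/A}$, so that $f\lesssim\beta$. Form a random list $q^\circ$ by keeping each $p_i$ with probability $1-\chi(p_i)$ and each $q_i$ with probability $(1-f)\chi(q_i)$, all independently. Its heavy entries are exactly those of $p$. Its expected light mass is
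$$m^\circ=m_p-\bar a_1(p)/M+(1-f)\,\bar a_1(q)/M.$$
By (10) and $\bar a_1\le M$, we have $|m^\circ-m_p|\le6\beta+f$.

Let $\kappa=m_p/m^\circ$, so that $|\kappa-1|\lesssim\beta$. Obtain $\tilde q$ from $q^\circ$ by multiplying its light entries by $\kappa$. We continue to call these entries light. For large $C_1$ we have $f\le1/2$ and $L|\kappa-1|\le1/2$.

We claim that, with probability at least $0.98$, the list $\tilde q$ has at most $n'$ light entries and has sorted distance at most $\delta/2$ from $q$.

For the first part, (10) and $81R\le A$ give $|\bar a_0(p)-A|\le7\sqrt{RA}$. The number of light entries has mean
$$n'-\bar a_0(p)+(1-f)A\le n'-23\sqrt{RA}$$
and variance at most $\bar a_0(p)+A\le3A$. By Chebyshev's inequality it exceeds $n'$ with probability less than $0.01$.

For the second part, we use (1) and bound three sources of error.

- Scaling by $\kappa$ costs at most $|m^\circ-m_p|\lesssim\beta$ in expectation.
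- The variance of $N_{q^\circ}(u)$ is at most $2/u$, and it vanishes for $u\ge\tau$. So the fluctuations cost at most $\int_0^\tau\sqrt{2/u}\,du\lesssim\beta$ in expectation.
- Let $G(x)=x(1-\chi(x))$. Since $1-\chi$ is nondecreasing, comparing $p_i$ with $q_i$ term by term gives
$$\int_0^\infty|\mathrm EN_{q^\circ}-N_q|\le f+\sum_i|G(p_i)-G(q_i)|.$$

To bound the last sum, replace $G$ by $G_0(x)=x(1-e^{-Mx})$, at a cost of at most $2e^{-4L}\lesssim\beta$. The function $G_0$ is $2$-Lipschitz, and
$$G_0(x)+G_0(\theta)=G_0(\max(x,\theta))+G_0(\min(x,\theta)),\qquad 0\le G_0(\min(x,\theta))\le\sigma x.$$
So the sum for $G_0$ is at most $2\,\mathrm{heavy}_M(p,q)+2\sigma\le4\sigma$.

In total, the expected sorted distance is at most $5\sigma=\delta/200$, and Markov's inequality proves the claim. When the event in the claim holds, $\tilde q$ can be padded with zeros to a vector on $[n]$. Its normalization is within $\delta$ of a relabeling of $q$, and is therefore $\epsilon$-far from $\mathcal P$.

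*Step 3: the inputs.* Add players that only forward the decision, so that the number of players is $k=2^h$ with $2\le k\le2k_0$. Put
$$K=kL,\qquad\gamma=K/M,\qquad\lambda=2K\tau=8L\gamma.$$
Then $\lambda\lesssim k/M\le2/Q_1$, so $\lambda$ is smaller than any constant we need.

Given a nonnegative vector $x$ of mass at least $1/2$, give each player an independent $\mathrm{Poi}(Lx_i)$ number of copies of each label $i$. Each player runs the protocol on a uniformly random one of its copies. The probability that some player has no copies is at most $ke^{-L/2}\le0.01$. Conditioned on the complement, the players use independent samples from $x/\|x\|_1$.

Apply this to $p$ and to $\tilde q$, keeping the heavy entries on fixed labels and permuting the light entries uniformly among the other $n'$ labels. The players can generate the heavy copies privately, in the same way in both cases. We thus obtain one line protocol of load $B$ whose input consists of the light copies.

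Given the fingerprint of the light copies, their labels and owners are uniformly random, and have the same law in both cases. If a fingerprint uses more than $n'$ labels, define the input arbitrarily. This happens only when the event in Step 2 fails.

Set $c_0=c_0'=n'$. For $j\ge1$, the expected numbers of light $j$-wise collisions in the two cases are
$$c_j=u_j+\gamma^j\bar a_j(p),\qquad c_j'=\kappa^j\big(u_j+(1-f)\gamma^j\bar a_j(q)\big),$$
where
$$u_j=\sum_{i:\,p_i\le\tau}(1-\chi(p_i))\frac{(Kp_i)^j}{j!}.$$
Every light entry produces a Poisson number of copies with mean at most $\lambda$, and the expected number of light entries is at most $n'$. So both sequences, truncated at $L$, are admissible. The choice of $\kappa$ gives $c_1=c_1'=Km_p\ge\delta K/3$.

We next compare the two inputs with $\mathcal D(c)$ and $\mathcal D(c')$. In each case the fingerprint comes from independent variables, one per candidate entry, where a discarded entry has value $0$. Each variable equals $j\ge1$ with probability at most $\lambda^j/j!$. The same bound holds for $n'$ identically distributed labels with the same expected fingerprint. Two applications of Theorem 2.4 show that these two fingerprint laws are within distance $O(\lambda)$.

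The expected fingerprint is given by (4) with $L=\infty$. Truncating at $L$ changes the input law by at most $\sum_{j>L}2^jn\lambda^j\le n2^{-L}$. So our two inputs are within total variation distance $0.01$ of $\mathcal D(c)$ and $\mathcal D(c')$, respectively.

It follows that the protocol accepts $\mathcal D(c)$ with probability at least $2/3-0.02$, and accepts $\mathcal D(c')$ with probability at most $1/3+0.04$. The gap exceeds $1/4$.

*Step 4: the moments are close.* For $2\le j\le L$, let $c_j^\circ=u_j+\gamma^j\bar a_j(q)$. By (10),
$$\Big(\sqrt{c_j}-\sqrt{c_j^\circ}\Big)^2\le9R\gamma^j\le9R\lambda^j.$$
Moreover, $\kappa^j(1-f)c_j^\circ\le c_j'\le\kappa^jc_j^\circ$ and $c_j^\circ\le2K\lambda^{j-1}$. Hence
$$\Big(\sqrt{c_j'}-\sqrt{c_j^\circ}\Big)^2\lesssim\beta^2K\lambda^{j-1}=R\gamma\lambda^{j-1}\le R\lambda^j.$$
So $|\sqrt{c_j}-\sqrt{c_j'}|\lesssim\sqrt R\,\lambda^{j/2}$, uniformly in $j$. Since $B\ge1$ and $h\le L$, Lemma 5.1 and (9) show that the gap is
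$$\lesssim\sqrt{\frac{BR}k}\ \sum_{j\ge2}j^{3/2}(2\lambda)^{j/2}\lesssim\lambda\sqrt{\frac{BR}k}\lesssim\frac{\sqrt{BRk}}M\lesssim Q_1^{-1/2}.$$
For large $C_1$ this is less than $1/4$, a contradiction. □

## 6 DISTRIBUTIONS WITH FEW DISTINCT PROBABILITIES

We now evaluate $W_M$ for $\mathcal P_t$. In this section $\delta=\epsilon$, the domain size $n$ is large, and constants may depend on $t$ and $\epsilon$.

**Lemma 6.1.** *Fix $t\ge2$ and a sufficiently small $\epsilon>0$. If $M/n$ is below a sufficiently small constant, then*
$$W_M(\mathcal P_t,\epsilon)=O\big((n/M)^{4t-4}\big),\qquad W_M(\mathcal P_t,2\epsilon)=\Omega\big(\min\{M,(n/M)^{4t-4}\}\big).$$

*Proof.* For the upper bound, let $p\in\mathcal P_t$ and $q$ be sorted, with $\mathrm{heavy}_M(p,q)\le\sigma$. Fix a small constant $\alpha>0$, and put
$$R=1+d_M(p,q)^2,\qquad\xi=\frac n{\alpha M},\qquad\zeta=\xi^{2t-2}\sqrt{R/M}.$$
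It suffices to show that $\mathrm{dist}(q,\mathcal P_t)<\epsilon$ whenever $\zeta$ is below a small constant.

Let $V$ be the set of values of $p$ that are at least $\alpha/n$, and define
$$\phi(x)=xe^{-Mx}\prod_{v\in V}(1-x/v)^2.$$
Then $\sum_i\phi(p_i)\le\alpha$. Let $s_j$ be the coefficient of $y^{j-1}$ in $\prod_{v\in V}(1-y/(Mv))^2$. For every $\mu$,
$$\sum_i\phi(\mu_i)=\frac1M\sum_{j=1}^{2t+1}j!\,s_j\,a_j(\mu),\qquad |s_j|=O(\xi^{j-1}).$$

We claim that $|s_j|\sqrt{a_j(p)}=O(\xi^{2t-2}\sqrt M)$ for each $j$. For $j\le2t-1$ this follows from $a_j(p)\le M$. The coefficients with $j\in\{2t,2t+1\}$ vanish unless $|V|=t$. In that case, with $y_0=M\max V$,
$$|s_j|=O\big(\xi^{2t-2}y_0^{-(j-2t+1)}\big),\qquad a_j(p)\le M\min(1,y_0)^{j-1}.$$
The claim follows because $(j-1)/2\ge j-2t+1$ when $t\ge2$.

Since $|a_j(q)-a_j(p)|\le2\sqrt{Ra_j(p)}+R$ and $2t\le4t-4$, we obtain
$$\sum_i\phi(q_i)\le\alpha+O(\zeta+\zeta^2)\le2\alpha.$$

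Let $\varrho(x)$ be the distance from $x$ to the nearest of $0$ and the values of $p$. For $0<x\le1/M$ we have $\phi(x)\ge e^{-1}x\,(\varrho(x)/2x)^{2t}$. By Hölder's inequality,
$$\sum_{q_i\le1/M}\varrho(q_i)\le2(2e\alpha)^{1/(2t)}.$$
For $q_i>1/M$ we have $\varrho(q_i)\le|q_i-p_i|\le2|\max(q_i,\theta)-\max(p_i,\theta)|$, and these terms sum to at most $2\sigma$. For small $\alpha$, rounding every entry of $q$ therefore costs less than $\epsilon/2$. Normalizing the result gives a member of $\mathcal P_t$ at distance less than $\epsilon$ from $q$.

For the lower bound, let $\nu$ be uniform on $\{1,\dots,t+1\}$, and let $\nu'$ be its Gauss quadrature with $t-1$ nodes. The probability measure $\nu'$ is supported in $[1,t+1]$ and has the same moments as $\nu$ up to order $2t-3$.

From each measure build a distribution as follows. For an atom $x$ of weight $\omega$, create $\lfloor\omega n/(4x)\rfloor$ entries equal to $2x/n$. Scale these entries by $1+O(1/n)$ so that their mass is exactly $1/2$. Then add $M$ entries equal to $1/(2M)$, and pad with zeros. Let $p$ come from $\nu'$ and $q$ from $\nu$.

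Then $p\in\mathcal P_t$, and $\mathrm{heavy}_M(p,q)=0$ when $M/n$ is small. The distribution $q$ has $t+1$ values that each occur $\Omega(n)$ times and are at least $2/n$ apart from each other and from zero. Any member of $\mathcal P_t$ misses one of them by at least $1/n$. So $q$ is $2\epsilon$-far from $\mathcal P_t$ for small $\epsilon$.

Let $E_l=M^l\sum_i(p_i^l-q_i^l)$, so that $E_0=0$. Moment matching gives $|E_l|=O(1)$ for $l\le2t-2$. For larger $l$ we have $|E_l|\le n(3(t+1)M/n)^l$. So every $|E_l|$ is at most some $E=O(1+n(M/n)^{2t-1})$. Expanding the exponential,
$$|a_j(p)-a_j(q)|\le\sum_{l\ge j}\frac{|E_l|}{j!\,(l-j)!}\le\frac{eE}{j!}.$$
The $M$ added entries give $a_j(p)\ge Me^{-1/2}2^{-j}/j!$. Therefore
$$d_M(p,q)^2\le\sum_j\frac{(a_j(p)-a_j(q))^2}{a_j(p)}=O(E^2/M)=O\big(1+M(M/n)^{4t-4}\big).\qquad□$$

*Proof of Theorem 1.4.* Take $Q_1$ to be a sufficiently large power of $\log n$. For the algorithm, apply Theorem 1.3(1) and Lemma 6.1 with $M=\lfloor k/Q_1\rfloor$. The lower limit on $k$ ensures that the required $T=\tilde O((n/k)^{4t-4})$ is at most $M$.

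For the lower bound, take $M=\lceil Q_1k\rceil$. Theorem 1.3(2) gives $B\ge W_M(\mathcal P_t,2\epsilon)-Q_1$. By Lemma 6.1 and the limits on $k$, this is $\tilde\Omega((n/k)^{4t-4})$. Now apply Lemma 2.1 with $w=O(\log k)$. □

*Remark.* If all nonzero values of $p$ are $\Theta(1/n)$, then $a_j(p)=O(M\xi^{1-j})$ for $1\le j\le2t+1$. The first half of the proof then gives the exponent $2t$ in place of $4t-4$. So for $t\ge3$ the lower bound cannot be obtained from such instances.

*Remark.* The term $S^2/k$ in Theorem 1.2 is attained by uniformity. For even $n$, let $p$ be uniform, and let half the entries of $q$ equal $3/(2n)$ and half equal $1/(2n)$. For $\epsilon=\delta=1/4$ and small $M/n$, we have $\mathrm{heavy}_M(p,q)=0$ and $d_M(p,q)^2\le\sum_j|a_j(p)-a_j(q)|=O(M^2/n)$. Theorem 1.3(2) then gives $\tilde\Omega(n/k)$ rounds on bounded-degree trees for $\sqrt n\le k\le n/\mathrm{polylog}(n)$.

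## REFERENCES

[1] J. Acharya, S. Bhadane, P. Indyk, and Z. Sun. 2019. Estimating Entropy of Distributions in Constant Space. In *NeurIPS*.

[2] J. Acharya, C. L. Canonne, and H. Tyagi. 2018. Distributed Simulation and Distributed Inference. arXiv:1804.06952.

[3] N. Alon, Y. Matias, and M. Szegedy. 1999. The Space Complexity of Approximating the Frequency Moments. *J. Comput. Syst. Sci.* 58.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. 2004. An Information Statistics Approach to Data Stream and Communication Complexity. *J. Comput. Syst. Sci.* 68.

[5] T. Batu and C. L. Canonne. 2017. Generalized Uniformity Testing. In *FOCS*.

[6] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. 2024. A New Information Complexity Measure for Multi-pass Streaming with Applications. In *STOC*.

[7] S. Chakraborty, E. Fischer, A. Ghosh, G. Mishra, and S. Sen. 2022. Exploring the Gap between Tolerant and Non-tolerant Distribution Testing. In *RANDOM*.

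[8] S. Chien, K. Ligett, and A. McGregor. 2010. Space-Efficient Estimation of Robust Statistics and Distribution Testing. In *ICS*.

[9] M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff. 2016. Stochastic Streams: Sample Complexity vs. Space Complexity. In *ESA*.

[10] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. 2019. Communication and Memory Efficient Testing of Discrete Distributions. In *COLT*.

[11] I. Dinur. 2020. On the Streaming Indistinguishability of a Random Permutation and a Random Function. In *EUROCRYPT*.

[12] O. Fischer, U. Meir, and R. Oshman. 2018. Distributed Uniformity Testing. In *PODC*.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. Communication Complexity of Estimating Correlations. In *STOC*. Theorem numbers refer to arXiv:1901.09100.

[14] T. S. Jayram. 2009. Hellinger Strikes Back: A Note on the Multi-party Information Complexity of AND. In *RANDOM*.

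[15] Q. Li and X. Lyu. 2025. Multi-Pass Streaming Lower Bounds for Uniformity Testing. arXiv:2511.03960.

[16] J. Liu, P. Cuff, and S. Verdú. 2017. Secret Key Generation with Limited Interaction. *IEEE Trans. Inf. Theory* 63.

[17] S. Lovett and J. Zhang. 2023. Streaming Lower Bounds and Asymmetric Set-Disjointness. In *FOCS*.

[18] Z. Lyu and Z. Huang. 2026. Optimal Sample Complexity for Streaming Entropy Estimation. arXiv:2612.32352.

[19] U. Meir. 2021. Comparison Graphs: A Unified Method for Uniformity Testing. In *ITCS*.

[20] U. Meir, D. Minzer, and R. Oshman. 2019. Can Distributed Uniformity Testing Be Local? In *PODC*.

[21] B. Roos. 1999. On the Rate of Multivariate Poisson Convergence. *J. Multivariate Anal.* 69.

[22] H.-H. Su and H. T. Vu. 2019. Distributed Data Summarization in Well-Connected Networks. In *DISC*.

[23] G. Valiant and P. Valiant. 2011. Estimating the Unseen: An $n/\log(n)$-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs. In *STOC*.

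[24] P. Valiant. 2011. Testing Symmetric Properties of Distributions. *SIAM J. Comput.* 40.
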